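\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\real{\mathbb R}
\def\bs{\boldsymbol}
\def\mt{\mathrm{T}}
\def\cS{\mathcal S}
\def\cU{\mathcal U}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}

\title{A Short Proof of the Performance Bound for Joint Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed sensing with a structured dictionary mismatch leads to a LASSO whose unknowns are penalized in pairs. Tan, Yang and Nehorai bounded its reconstruction error when the joint restricted isometry constant satisfies $\sigma_{2K}<0.1907$. Bounds of this type are usually proved by decomposing the tail of the error into many sparse vectors. In this paper we give a short, self-contained proof with no such decomposition. It uses the restricted isometry property once, for one vector and one index set. The proof recovers the full theorem with improved constants, and it is valid whenever $\sigma_{2K}<1/\sqrt{10}\approx0.3162$. An example shows that this threshold cannot be raised.
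\end{abstract}

\begin{IEEEkeywords}
compressed sensing, joint sparsity, group LASSO, restricted isometry property, performance bound
\end{IEEEkeywords}

\section{Introduction}
Compressed sensing recovers a sparse signal from a small number of linear measurements. When the dictionary is known only approximately, as in direction-of-arrival estimation with off-grid targets, a useful model is
\begin{equation}\label{eq:model}
\bs y=(\bs A+\bs B\,\mathrm{diag}(\bs\beta))\bs s+\bs w.
\end{equation}
The matrices $\bs A,\bs B\in\real^{M\times N}$ are known, while the sparse signal $\bs s$, the mismatch $\bs\beta$ and the noise $\bs w$ are not. In \cite{TYN}, Tan, Yang and Nehorai estimated the pairs $(s_i,\beta_is_i)$ by a group LASSO. Their main result, \cite[Theorem II.2]{TYN}, bounds the error under the restricted isometry condition $\sigma_{2K}<0.1907$.

The difficulty in such a bound is that the restricted isometry property (RIP) concerns sparse vectors, and the error is not sparse. The proof in \cite{TYN} follows \cite{Candes,EM,TEBN}: it sorts the tail of the error, cuts it into groups of size $K$, compares each group with the preceding one, and sums the cross terms. The same threshold appears in \cite{CP} for the matrix LASSO. The simplest version of this method that we know is that of \cite[Theorem 6.9]{FR}, which starts from the $K$ largest entries of the error. Adapted to the present problem, it gives the threshold $1/5$; see also \cite{SHB}. However, it still needs the partition and the cross terms.

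In \cite{CZ,XX}, the tail is instead written as a convex combination of sparse vectors, constructed by induction. Together with a quadratic identity, this gives the sharp RIP condition for constrained $\ell_1$ minimization \cite{CZ} and for its block version \cite{CL}. For the ordinary LASSO with the noise assumption of \cite{TYN}, this method leads to the condition $\delta_{2K}/\sqrt{1-\delta_{2K}^2}<1/3$ on the RIP constant, that is, $\delta_{2K}<1/\sqrt{10}$; see \cite[Sections II-A and III]{Zhang}.\footnote{We also recall this value from \cite{Ge}, and the value $1/5$ from \cite{SHB}, both for the analysis LASSO. These two attributions are from memory.} In \cite{Zhang}, the threshold $1/\sqrt2$ is reached for exactly sparse signals, at the price of a larger regularization parameter.

In this work, we leave the tail in one piece. We apply the matrix $\bs I-\bs\Phi^\mt\bs\Phi$, where $\bs\Phi=[\bs A,\bs B]$, to the $K$ largest pairs of the error, and we look at where the \emph{resulting} vector is largest. This singles out one set of at most $2K$ indices, and the RIP on that set alone proves the theorem. The argument has fewer steps than the partition method, and it reaches the threshold of the convex combination method.

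The ingredients have precedents. Starting from the largest entries of the error is taken from \cite{FR,CZ}, and reading the RIP as a bound on $\bs I-\bs\Phi^\mt\bs\Phi$ is standard in the analysis of thresholding algorithms \cite[Chapter 6]{FR}. The large entries of a dual vector are isolated in \cite{CT}, and in an argument of Rudelson reproduced in \cite[Proposition 3.5]{NT}. Lemma \ref{lem:opt} is the usual cone condition \cite{BRT,TYN}. Lemma \ref{lem:sum} is the greedy bound for the fractional knapsack problem, and is a dual form of the decomposition in \cite{CZ,XX}. Our contribution is the observation that this one-line bound, applied to a single vector, replaces both the decomposition and the computations that follow it.

Section \ref{sec:model} states the performance bound, Section \ref{sec:sharp} shows that its threshold is sharp, and Section \ref{sec:con} concludes. The Appendix contains the whole proof of the bound.

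Bold capital letters denote matrices and bold lowercase letters denote vectors. We view $\bs u\in\real^{2N}$ as a list of $N$ pairs $\bs u_i=(u_i,u_{N+i})$ with Euclidean lengths $|\bs u_i|$. As in \cite{TYN}, we write $\|\bs u\|_{2,1}=\sum_i|\bs u_i|$ and $\|\bs u\|_{\infty,1}=\max_i|\bs u_i|$. For $\cS\subseteq\{1,\dots,N\}$, the vector $\bs u_\cS$ keeps the pairs indexed by $\cS$ and is zero elsewhere. The vector $(\bs u)_K$ keeps the $K$ longest pairs, with ties broken arbitrarily. A vector is $k$ joint-sparse if it has at most $k$ nonzero pairs. Throughout, $1\le K\le N$.

\section{Joint Sparse Recovery Model}\label{sec:model}
\subsection{The Joint Sparse LASSO}
Let $\bs x\in\real^{2N}$ have the pairs $\bs x_i=(s_i,\beta_is_i)$. Then \eqref{eq:model} reads $\bs y=\bs\Phi\bs x+\bs w$. Given $\lambda>0$, the estimator of \cite{TYN} is a solution of
\begin{equation}
\mathrm{(JS)}\quad\min_{\bs u\in\real^{2N}}\ \frac12\|\bs\Phi\bs u-\bs y\|_2^2+\lambda\|\bs u\|_{2,1}.
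\end{equation}
From now on $\bs x$ is an arbitrary vector, which need not be joint-sparse.

\subsection{Performance Bound}
The hypothesis on $\bs\Phi$ is the block RIP of \cite{EM} with blocks of size two.

\begin{definition}
\textbf{(J-RIP)} A matrix $\bs\Phi\in\real^{M\times2N}$ has the joint restricted isometry property with constant $\sigma_k$ if every $k$ joint-sparse vector $\bs u$ satisfies
\begin{equation}\label{eq:rip}
\big|\,\|\bs u\|_2^2-\|\bs\Phi\bs u\|_2^2\,\big|\le\sigma_k\|\bs u\|_2^2.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $\bs\Phi$ has the J-RIP with $\sigma_{2K}<1/\sqrt{10}$, that $\bs y=\bs\Phi\bs x+\bs w$, and that $\|\bs\Phi^\mt\bs w\|_{\infty,1}\le\lambda/2$. Then every solution $\hat{\bs x}$ of (JS) satisfies
\begin{equation}\label{eq:main}
\|\hat{\bs x}-\bs x\|_2\le C_0\sqrt K\lambda+C_1\frac{\|\bs x-(\bs x)_K\|_{2,1}}{\sqrt K},
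\end{equation}
where
\begin{equation*}
C_0=\frac{3\sqrt{10}/2}{1-\sqrt{10}\,\sigma_{2K}},\qquad C_1=\frac{4}{1-\sqrt{10}\,\sigma_{2K}}.
\end{equation*}
\end{theorem}

\noindent\textbf{Remarks:}\\
\noindent\textbf{1.} In \cite{TYN}, the bound \eqref{eq:main} is proved for $\sigma_{2K}<0.1907$, with $C_0$ and $C_1$ replaced by
\begin{equation*}
\frac{6\sqrt2}{1-(1+3\sqrt2)\sigma_{2K}}\quad\text{and}\quad\frac{4(1+(\sqrt2-1)\sigma_{2K})}{1-(1+3\sqrt2)\sigma_{2K}}.
\end{equation*}
Since $3\sqrt{10}/2<6\sqrt2$ and $\sqrt{10}<1+3\sqrt2$, Theorem \ref{thm:main} implies that result, including its explicit constants.\\
\noindent\textbf{2.} Compared with the method of \cite{TYN,FR}, the proof drops the partition of the tail, the comparison of consecutive groups, the lemma on vectors with disjoint supports, and the sum of cross terms. Compared with \cite{CZ}, it drops the inductive decomposition, the quadratic identity with its tuned parameters, and the final quadratic inequality. In both cases the only lemma put in their place is Lemma \ref{lem:sum}.\\
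\noindent\textbf{3.} The size of the blocks plays no role. The same proof covers the ordinary LASSO and the unweighted group LASSO with any disjoint groups.

\section{Sharpness of the J-RIP Condition}\label{sec:sharp}
The next result is not needed for Theorem \ref{thm:main}. It shows that no finite $C_0$ is possible above $1/\sqrt{10}$, so the short proof loses nothing in the threshold. The matrix is an invertible variant of those used for constrained $\ell_1$ minimization in \cite{DG,CZ}.

\begin{theorem}\label{thm:sharp}
Let $1/\sqrt{10}<\sigma<1$ and $\lambda=1$. There are $K$ and $N$ with the following property. For every $C>0$, there exist a matrix $\bs\Phi\in\real^{2N\times2N}$ having the J-RIP with $\sigma_{2K}=\sigma$, a $K$ joint-sparse $\bs x$, and a noise $\bs w$ with $\|\bs\Phi^\mt\bs w\|_{\infty,1}=1/2$, such that (JS) has a unique solution $\hat{\bs x}$ and $\|\hat{\bs x}-\bs x\|_2>C$.
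\end{theorem}

\noindent\textbf{Proof:}
Let $t=(\sqrt{10}-1)/3$, $L=\lfloor3K/t\rfloor$ and $N=K+L$. Since $t\in(0,1)$ is irrational, we have $L\ge K$ and $Lt<3K$. Write $[\alpha;\gamma]$ for the vector whose first $K$ pairs equal $(\alpha,\alpha)/\sqrt2$ and whose last $L$ pairs equal $(\gamma,\gamma)/\sqrt2$. As $K\to\infty$, the unit vector $\bs q=[-1;t]/\sqrt{K+Lt^2}$ satisfies
\begin{equation*}
\|(\bs q)_{2K}\|_2^2=\frac{K(1+t^2)}{K+Lt^2}\longrightarrow\frac{1+t^2}{1+3t}=\frac{2}{1+\sqrt{10}}<\frac{2\sigma}{1+\sigma}.
\end{equation*}
We may therefore fix $K$ so that $\langle\bs q,\bs u\rangle^2\le\frac{2\sigma}{1+\sigma}\|\bs u\|_2^2$ for all $2K$ joint-sparse $\bs u$. For $0<\eta<1$, let $\bs\Phi$ be the positive definite square root of $(1+\sigma)(\bs I-(1-\eta)\bs q\bs q^\mt)$. By the choice of $K$, it has the J-RIP with $\sigma_{2K}=\sigma$.

Define $\bs w$ by $\bs\Phi^\mt\bs w=[-\frac12;\frac12]$, and put $\bs v=[1;1]$ and $\bs g=\bs\Phi^\mt\bs w-\bs v=[-\frac32;-\frac12]$. Then
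\begin{equation*}
(\bs\Phi^\mt\bs\Phi)^{-1}\bs g=\frac1{1+\sigma}\Big(\bs g+\frac{1-\eta}{\eta}\langle\bs q,\bs g\rangle\bs q\Big),\qquad
\langle\bs q,\bs g\rangle=\frac{3K-Lt}{2\sqrt{K+Lt^2}}>0.
\end{equation*}
Hence $(\bs\Phi^\mt\bs\Phi)^{-1}\bs g=[-\alpha;\gamma]$, where $\alpha,\gamma\to+\infty$ as $\eta\to0$. Choose $\eta$ so that $\alpha,\gamma>C$, and set $\bs x=[\alpha;0]$, $\hat{\bs x}=[0;\gamma]$ and $\bs y=\bs\Phi\bs x+\bs w$. The vector $\bs v$ is a subgradient of $\|\cdot\|_{2,1}$ at $\hat{\bs x}$, and $\bs\Phi^\mt(\bs\Phi\hat{\bs x}-\bs y)+\bs v=\bs g-\bs\Phi^\mt\bs w+\bs v=\bs0$. Thus $\hat{\bs x}$ solves (JS), whose objective is strictly convex, and $\|\hat{\bs x}-\bs x\|_2>C$. $\square$

\section{Conclusion}\label{sec:con}
We proved the performance bound for the joint sparse LASSO from the optimality condition, a bound on a weighted sum, and one application of the J-RIP. The bound holds for $\sigma_{2K}<1/\sqrt{10}$ and can fail for any larger constant. We have not treated the boundary case $\sigma_{2K}=1/\sqrt{10}$.

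\appendix
Assume the hypotheses of Theorem \ref{thm:main}. Let
\begin{equation*}
\bs h=\hat{\bs x}-\bs x,\qquad e=\|\bs x-(\bs x)_K\|_{2,1},
\end{equation*}
and let $\cS$ index the $K$ longest pairs of $\bs h$. We need two lemmas, neither of which involves the J-RIP.

\begin{lemma}\label{lem:opt}
\textbf{(Optimality)} We have $\|\bs\Phi^\mt\bs\Phi\bs h\|_{\infty,1}\le\frac32\lambda$ and $\|\bs h_{\cS^c}\|_{2,1}\le3\|\bs h_\cS\|_{2,1}+4e$.
\end{lemma}

\noindent\textbf{Proof:}
The subgradient condition for (JS) is
\begin{equation}\label{eq:kkt}
\bs\Phi^\mt\bs\Phi\bs h=\bs\Phi^\mt\bs w-\lambda\bs v,\qquad|\bs v_i|\le1,\quad\langle\bs v_i,\hat{\bs x}_i\rangle=|\hat{\bs x}_i|,
\end{equation}
which gives the first claim. Taking the inner product of \eqref{eq:kkt} with $\bs h$ and using $\|\bs\Phi\bs h\|_2^2\ge0$, we get $\langle\bs v,\bs h\rangle\le\frac12\|\bs h\|_{2,1}$. Now $|\bs h_i|-\langle\bs v_i,\bs h_i\rangle$ is at most $2|\bs h_i|$. It also equals $|\hat{\bs x}_i-\bs x_i|-|\hat{\bs x}_i|+\langle\bs v_i,\bs x_i\rangle$, so it is at most $2|\bs x_i|$. We use the first bound at the indices of the $K$ longest pairs of $\bs x$, and the second elsewhere. By the choice of $\cS$,
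\begin{equation*}
\tfrac12\|\bs h\|_{2,1}\le\|\bs h\|_{2,1}-\langle\bs v,\bs h\rangle\le2\|\bs h_\cS\|_{2,1}+2e,
\end{equation*}
which is the second claim. $\square$

\begin{lemma}\label{lem:sum}
\textbf{(Weighted sum)} If $\|\bs u\|_{\infty,1}\le b/\sqrt K$ and $\|\bs u\|_{2,1}\le b\sqrt K$, then $\langle\bs z,\bs u\rangle\le b\,\|(\bs z)_K\|_2$ for every $\bs z\in\real^{2N}$.
\end{lemma}

\noindent\textbf{Proof:}
Let $\cU$ index the $K$ longest pairs of $\bs z$, and let $t=\min_{i\in\cU}|\bs z_i|$. Then
\begin{equation*}
\langle\bs z,\bs u\rangle\le t\|\bs u\|_{2,1}+\sum_{i\in\cU}(|\bs z_i|-t)|\bs u_i|
\le\frac b{\sqrt K}\Big(Kt+\sum_{i\in\cU}(|\bs z_i|-t)\Big)
=\frac b{\sqrt K}\sum_{i\in\cU}|\bs z_i|\le b\,\|\bs z_\cU\|_2.\quad\square
\end{equation*}

\noindent\textbf{Main Proof:}
Put
\begin{equation*}
a=\|\bs h_\cS\|_2,\qquad b=3a+\frac{4e}{\sqrt K},\qquad R=\sqrt{a^2+b^2},\qquad\bs z=(\bs I-\bs\Phi^\mt\bs\Phi)\bs h_\cS.
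\end{equation*}
The choice of $\cS$ gives $\|\bs h_{\cS^c}\|_{\infty,1}\le a/\sqrt K\le b/\sqrt K$. Since $\|\bs h_\cS\|_{2,1}\le a\sqrt K$, Lemma \ref{lem:opt} gives $\|\bs h_{\cS^c}\|_{2,1}\le b\sqrt K$. Multiplying these two bounds yields $\|\bs h_{\cS^c}\|_2^2\le b^2$. Thus $\|\bs h\|_2\le R$, and it remains to bound $R$.

By Lemma \ref{lem:sum}, applied to $\bs z_{\cS^c}$ and $\bs h_{\cS^c}$, there is a set $\cU\subseteq\cS^c$ of at most $K$ indices such that
\begin{equation}\label{eq:key}
\langle\bs z,\bs h\rangle\le a\|\bs z_\cS\|_2+b\|\bs z_\cU\|_2\le R\,\|\bs z_{\cS\cup\cU}\|_2\le R\,\sigma_{2K}\,a.
\end{equation}
The middle step is the Cauchy--Schwarz inequality. The last step is the J-RIP: by \eqref{eq:rip}, the symmetric submatrix of $\bs I-\bs\Phi^\mt\bs\Phi$ on the pairs in $\cS\cup\cU$ has its eigenvalues in $[-\sigma_{2K},\sigma_{2K}]$, and it maps $\bs h_\cS$ to $\bs z_{\cS\cup\cU}$.

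On the other hand, Lemma \ref{lem:opt} gives
\begin{equation*}
\langle\bs z,\bs h\rangle=a^2-\langle\bs h_\cS,\bs\Phi^\mt\bs\Phi\bs h\rangle\ge a^2-\tfrac32\sqrt K\lambda\,a.
\end{equation*}
Comparing with \eqref{eq:key}, we obtain $a\le\frac32\sqrt K\lambda+\sigma_{2K}R$, which also holds if $a=0$. Finally, the triangle inequality for $(a,b)=(a,3a)+(0,4e/\sqrt K)$ shows that
\begin{equation*}
R\le\sqrt{10}\,a+\frac{4e}{\sqrt K}\le\sqrt{10}\,\sigma_{2K}R+\frac{3\sqrt{10}}2\sqrt K\lambda+\frac{4e}{\sqrt K}.
\end{equation*}
Since $\sqrt{10}\,\sigma_{2K}<1$, solving for $R$ proves \eqref{eq:main}. $\square$

\end{document}
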